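# Sharp Convergence Rates for Regularized Fuzzy Controllers with Generic Priors

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study Tikhonov regularization for the least squares design of Sugeno controllers, with errors of size $\delta$ in the outputs and $\gamma$ in the sampling points. Burger, Haslinger and Bodenhofer gave the rate $O(\sqrt\delta)$ for smooth membership functions and $\gamma=0$, under a source condition with a small source element. We improve this rate for semialgebraic Lipschitz membership functions and almost every prior for the knots, assuming that a least squares solution exists. For regular data, which include all attainable data and almost all others, the source condition alone gives the optimal rate $O(\delta)$ when $\gamma=0$.

For single-input spline controllers we remove the source condition, provided the constraint separating the knots is not binding at the limit. Triangular and trapezoidal membership functions give $O(\delta+\gamma)$ for arbitrary data. B-splines of order $k\ge3$ give $O(\delta^{1/(k-1)^r})$ for regular data and $\gamma=0$, where $r$ is the number of limit knots lying on sampling points. This exponent is sharp for all $k$ and $r$.

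**Key words** — *fuzzy control, Tikhonov regularization, convergence rates, free knot splines, total positivity, semialgebraic sets.*

## 1 Introduction

A fuzzy controller is meant to be read as well as evaluated, because its parameters describe linguistic terms and rules. When it is fitted to measurements, one therefore needs error estimates for the parameters themselves.

### 1.1 Fuzzy Control

The output of a Sugeno controller with constant conclusions is a linear combination $\sum_j\alpha_jb_j(\cdot\,;t)$ of membership functions, whose shapes depend on a knot vector $t$. Fitting $p=(\alpha,t)$ to samples is a nonlinear least squares problem for the map $F$ that sends $p$ to the sampled output. Its solutions need not be unique, and $F'$ may fail to exist or may change rank.

### 1.2 Ill-posedness and Regularization

Burger, Haslinger and Bodenhofer [4] (see also [5]) stabilize the problem by the penalty $\beta\|p-p^*\|^2$, where $p^*=(0,t^*)$ and $t^*$ is a prior for the knots. Their Theorem 3.10, which rests on [1], gives the rate $O(\sqrt\delta)$ towards a solution $\bar p$ nearest to $p^*$. It requires exact sampling points, a uniqueness condition on the projection of the data onto the range of $F$, a derivative $F'$ with Lipschitz constant $L_F$, and

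$$\bar p-p^*=F'(\bar p)^*w \tag{1.1}$$

with $L_F\|w\|<1$. Triangular and trapezoidal membership functions do not have the smoothness assumed there.

Conditions like (1.1) come from the general theory [10]. There, stronger source conditions give rates up to $O(\delta^{2/3})$ [17], and variational source conditions admit nonsmooth operators [12]. For smooth minimization problems with exact data, a small source element in the range of the Hessian gives an error $O(\beta)$; see [14]. Linear estimates for quadratic penalty methods are known under constraint qualifications and second order conditions [13]. For semialgebraic problems such conditions hold generically if the objective and the right-hand side are both perturbed [9]. We keep the data fixed, however degenerate they are, and vary only $t^*$. Condition (1.1) can then fail on an open set of priors.

### 1.3 Convergence Rates for Sugeno Controllers

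We assume that the membership functions are semialgebraic and Lipschitz and that a least squares solution exists. We exclude a null set of priors, which depends on the exact data. In items 2 and 3 there is one input, and the constraint separating the knots must not be binding at $\bar p$.

1. For regular data (Definition 2.2) and $\gamma=0$, condition (1.1) implies the rate $O(\delta)$. Neither smallness of $w$ nor a Lipschitz derivative is needed (Theorem 3.5).
2. For triangular and trapezoidal membership functions the rate is $O(\delta+\gamma)$. No source condition and no condition on the projection of the data are needed (Theorem 3.6).
3. For B-splines of order $k\ge3$, regular data and $\gamma=0$, the rate is $O(\delta^{1/(k-1)^r})$ without a source condition. Here $r$ counts the knots of $\bar p$ that are sampling points (Theorem 3.9).

Items 1 and 3 extend to $\gamma>0$, with $\delta$ replaced by $\delta+\gamma$ for attainable data and by $\delta+\sqrt\gamma$ otherwise. The exponents of $\delta$ are sharp. For the excluded priors we do not improve on [4].

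### 1.4 Organization of the paper

Section 2 fixes the setting and provides the semialgebraic tools. Section 3 shows that, for almost every prior, the knots converge as fast as the value of the penalty, and applies this to the different membership functions. Section 4 proves lower bounds, and Section 5 lists open problems.

## 2 Optimization of Sugeno Controllers

### 2.1 Basic definitions

Norms are Euclidean. The positive constants $c,C$ may depend on the exact data and on the prior, but not on the noise or on $\beta$.

Let $T\subset\mathbf R^\ell$ be compact and semialgebraic, and let $b_1,\dots,b_n:[0,1]^d\times T\to\mathbf R$ be semialgebraic and Lipschitz. For $p=(\alpha,t)\in P:=\mathbf R^n\times T$ and sampling points $x=(x_1,\dots,x_m)$ put

$$f_p=\sum_j\alpha_jb_j(\cdot\,;t),\qquad B(t;x)=(b_j(x_i;t))_{i,j},\qquad F(p;x)=B(t;x)\alpha .$$

We omit the argument $x$ when the sampling points are exact.

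**Definition 2.1.** A *spline controller* has $d=1$, sampling points $x_1<\dots<x_m$, and

$$T=\{t:\ t_{j+1}-t_j\ge\epsilon,\ j=0,\dots,\ell\},\qquad t_0=0,\quad t_{\ell+1}=1,$$

for some $\epsilon>0$. Its membership functions are of one of two kinds. The first kind consists of the B-splines of order $k\ge2$ with interior knots $t$ and $k$-fold end knots. With $q=k-1$ and a polynomial $\pi$ of degree at most $q$,

$$f_p(s)=\pi(s)+\sum_{j=1}^\ell c_j(s-t_j)_+^q. \tag{2.1}$$

The case $k=2$ is called *triangular*. The second kind is *trapezoidal*: $\ell=2n-2$, and the $\alpha_j$ are the plateau heights of

$$f_p(s)=\alpha_1+\sum_{j=1}^{n-1}c_j\big[(s-t_{2j-1})_+-(s-t_{2j})_+\big]. \tag{2.2}$$

A knot is *active* if the coefficient $c_j$ attached to it is nonzero.

Separation of the knots is what makes the uniform Lipschitz assumption of [4] true for these functions. The coefficients in (2.1) or (2.2), together with $t$, are smooth coordinates for $p$. Tensor products of these membership functions, used for several inputs, also satisfy our general assumptions.

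### 2.2 Tuning as a least squares problem

Put

$$\rho=\inf_{p\in P}\|F(p)-y\|,\qquad \Phi(p)=\|F(p)-y\|^2-\rho^2,\qquad S=\{p\in P:\Phi(p)=0\}.$$

As in [4], we assume throughout that $S\neq\emptyset$. The data are *attainable* if $\rho=0$.

We use the following standard facts [3, 19].

- Sets defined by first order formulas from semialgebraic sets are semialgebraic, and they admit semialgebraic selections.
- A semialgebraic set is null or has interior points. If $Z$ is nonempty and semialgebraic, then $\dim(\overline Z\setminus Z)<\dim Z$.
- A semialgebraic function on an open set is $C^2$ outside a set of lower dimension.
- The number of connected components is bounded in a semialgebraic family of sets.
- A semialgebraic function of $s>0$ either vanishes near $0$ or is asymptotic to a nonzero multiple of a rational power of $s$.

**Definition 2.2.** The data $y$ are *regular* if there are $z\in\mathbf R^m$ and $c>0$ such that

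$$\Phi(p)\ge c\|F(p)-z\|^2\qquad\text{for all }p\in P. \tag{2.3}$$

In this case $F=z$ on $S$. This quantitative condition takes the place of the projection hypothesis in [4].

**Lemma 2.3.** *Attainable data are regular. For fixed $x$, almost every $y$ with $S\ne\emptyset$ is regular.*

*Proof.* The first claim is clear. The function $D(y')=\inf_p\|F(p)-y'\|^2$ is semialgebraic, hence $C^2$ near almost every $y$. Fix such a $y$ and $z\in F(S)$. The function $\|z-y'\|^2-D(y')$ is nonnegative and vanishes at $y$, so it is at most $C\|y'-y\|^2$ near $y$.

Let $\sigma=\|F(p)-z\|\le4\rho$ and $y'=y+s(F(p)-z)$. For a fixed small $s>0$,

$$0\le\|F(p)-y'\|^2-D(y')\le\Phi(p)-2s\sigma^2+Cs^2\sigma^2\le\Phi(p)-s\sigma^2 .$$

If $\sigma>4\rho$, then $\Phi(p)\ge\sigma^2-2\rho\sigma\ge\sigma^2/2$. □

For a prior $u\in\mathbf R^\ell$ let

$$R_u(p)=\|\alpha\|^2+\|t-u\|^2,\qquad V(u)=\min_{p\in S}R_u(p).$$

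The function $V$ is $C^1$ on an open semialgebraic set $G$ of full measure. Let $u\in G$, and let $\bar p=(\bar\alpha,\bar t)$ attain the minimum. Then $u'\mapsto R_{u'}(\bar p)-V(u')$ is minimal at $u$, so

$$\nabla V(u)=2(u-\bar t). \tag{2.4}$$

Thus $\bar t$ is unique. The vector $\bar\alpha$ is the minimum norm solution of a linear least squares problem with matrix $\bar B=B(\bar t)$. Hence it is unique too, and $\bar\alpha\perp\ker\bar B$. By uniqueness and compactness, $\bar p=\bar p(u)$ is continuous on $G$.

For a given prior $t^*\in G$ we write $R=R_{t^*}$, $\bar p=\bar p(t^*)$ and $z=F(\bar p)$.

**Definition 2.4.** Let

$$\omega(s)=R(\bar p)-\min\{R(p):p\in P,\ \Phi(p)\le s^2\}.$$

By compactness the minimizers tend to $\bar p$ as $s\to0$. Hence the nonnegative semialgebraic function $\omega$ tends to $0$. The *exponent* of the problem is the rational number $\theta\in(0,1]$ with $\omega(s)+s\asymp s^\theta$ as $s\to0$.

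The case $\theta=1$ is a form of calmness, as used in exact penalization [6].

### 2.3 Differentiation with respect to the prior

The next lemma is of the kind that underlies the existence of Verdier stratifications [16]. We include a proof.

**Lemma 2.5.** *Let $U\subset\mathbf R^\ell$ be an open box and let $g:U\times(0,1)\to\mathbf R$ be semialgebraic. For almost every $u\in U$, the function $g(\cdot,s)$ is differentiable at $u$ for all small $s$, and $\|\nabla_ug(u,s)\|=O(|g(u,s)|)$ as $s\to0$.*

*Proof.* The exceptional set is semialgebraic. Suppose that it is not null. It is covered by countably many semialgebraic subsets, on each of which one of the conditions

$$g(u,s)=0\quad(0<s<1/\nu)\qquad\text{or}\qquad s^a/\nu\le|g(u,s)|\le\nu s^a\quad(0<s<1/\nu)$$

holds with fixed $\nu\in\mathbf N$ and $a\in\mathbf Q$. One of these subsets contains an open box $U_1$.

The set $Z$ of points near which $g$ is not $C^1$ has dimension at most $\ell$. Therefore $\overline Z\cap\{s=0\}$ has dimension less than $\ell$. After shrinking $U_1$, we may assume that $g$ is $C^1$ on $U_1\times(0,s_1)$. The first condition now gives an immediate contradiction.

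Under the second condition, $\varphi=s^{-a}g$ is bounded for small $s$. On lines parallel to the $i$-th axis, the number of sign changes of $\partial_i\varphi(\cdot,s)$ is bounded independently of the line and of $s$. Hence $\int_{U_1}|\partial_i\varphi(u,s)|\,du\le C$. The limit of $|\partial_i\varphi(u,s)|$ as $s\to0$ exists in $[0,\infty]$, and by Fatou's lemma it is finite almost everywhere. So almost no point of $U_1$ is exceptional, a contradiction. □

## 3 Regularization

Let $\|x^\gamma-x\|\le\gamma$ and $\|y^\delta-y\|\le\delta$, with $x_i^\gamma\in[0,1]^d$. We write $p^\delta=(\alpha^\delta,t^\delta)$ for any global minimizer of

$$\|F(p;x^\gamma)-y^\delta\|^2+\beta R(p),\qquad p\in P. \tag{3.1}$$

This is the functional of [4, Theorem 3.10]. Minimizers exist by continuity and coercivity. We treat two situations together, each with its own noise level $\eta$.

**(A)** The data are regular, and every $t^*\in G$ is called *admissible*. We put $\eta=\delta+\gamma$ if $\rho=0$, and $\eta=\delta+\sqrt\gamma$ if $\rho>0$. The parameters are called *small* if $\beta+\eta^2/\beta$ is sufficiently small.

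**(B)** The controller is triangular or trapezoidal, and the data are arbitrary. A prior $t^*\in G$ is *admissible* if $\bar t\in\operatorname{int}T$. We put $\eta=\delta+\gamma$. The parameters are *small* if $\beta+\eta/\beta$ is sufficiently small.

### 3.1 Tikhonov Regularization

**Proposition 3.1 (Convergence).** *Let $t^*$ be admissible. Every neighborhood of $\bar p$ contains all minimizers of (3.1) once the parameters are small.*

*Proof.* Let $v=F(p;x^\gamma)-F(p)-(y^\delta-y)$, so that $\|v\|\le\delta+C\gamma\|\alpha\|$. Then

$$\begin{aligned}\|F(p;x^\gamma)-y^\delta\|^2-\|z-y^\delta\|^2={}&\Phi(p)+2\langle F(p)-z,v\rangle+\|v\|^2-\|y^\delta-y\|^2\\&+2\langle z-y,F(p;x^\gamma)-F(p)\rangle .\end{aligned}$$

Compare the values of (3.1) at $p^\delta$ and $\bar p$. In (A), inequality (2.3) and $\rho\gamma\le C\eta^2$ give

$$\tfrac12\Phi(p^\delta)+\beta R(p^\delta)\le\beta R(\bar p)+C\eta^2(1+\|\alpha^\delta\|^2).$$

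In (B), the bound $\|F(p)-z\|\le C(1+\|\alpha\|)$ gives the same inequality with $\eta$ in place of $\eta^2$. In both cases $R(p^\delta)\le R(\bar p)+o(1)$ and $\Phi(p^\delta)\to0$. Compactness and the uniqueness of $\bar p$ finish the proof. □

We next put the noise into a common local form. In (B), errors in the sampling points are absorbed by a change of parameters.

**Lemma 3.2.** *Let $t^*$ be admissible. For small $\eta$, the noisy data can be parametrized by vectors $e$ in a semialgebraic set, with $\|e\|\le\eta$, so that the following holds. There are compact semialgebraic neighborhoods $\Omega_0\subset\Omega$ of $\bar p$ in $P$, and semialgebraic maps $\Theta(p,e)\in P$ and $\Psi(p,e)\in\mathbf R$ defined for $p\in\Omega$, such that:*

*(a) $\Theta(p,0)=p$, $\ \|\Theta(p,e)-\Theta(p,e')\|\le C\|e-e'\|$, and $\Theta(\Omega,e)\supset\Omega_0$;*

*(b) $\|F(\Theta(p,e);x^\gamma)-y^\delta\|^2-\Psi(p,e)$ does not depend on $p$;*

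*(c) $\Psi(p,0)=\Phi(p)\ge c\|F(p)-z\|^2$;*

*(d) $|\Psi(p,e)-\Psi(p,e')|\le C\big(\|F(p)-z\|+\|e\|+\|e'\|\big)\|e-e'\|$.*

*Proof.* In (A) take $\Theta(p,e)=p$ and $\Omega_0=\Omega$. If $\rho=0$, let $e=(x^\gamma-x,y^\delta-y)$ and $\Psi=\|F(p;x^\gamma)-y^\delta\|^2$. If $\rho>0$, write $x^\gamma=x+\|\xi\|\xi$, and let $e=(\xi,y^\delta-y)$ and

$$\Psi=\|F(p;x^\gamma)-z\|^2+2\langle F(p;x^\gamma)-z,\,z-y^\delta\rangle .$$

The claims follow from (2.3) and Lipschitz continuity.

In (B) we first prove the inequality in (c). We use coordinates of a kind familiar from convex reformulations of ReLU networks [18]. Let $\tau$ collect the knots that are inactive at $\bar p$. Let $v$ collect all coefficients in (2.1) or (2.2) and, for each knot active at $\bar p$, the product of that knot and its coefficient. Then $(v,\tau)$ are smooth coordinates near $\bar p=(\bar v,\bar\tau)$.

For fixed $\tau$, each component of $F$ is a linear function of $v$ plus terms $\pm(L(v))_+$, where $L$ is linear and independent of $\tau$. Moreover $F(\bar v,\tau)=z$. Hence, in a small box around $\bar p$,

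$$F(\bar v+s(v-\bar v),\tau)=z+s\,(F(v,\tau)-z),\qquad0\le s\le1. \tag{3.2}$$

Since $z$ is a point of $F(P)$ nearest to $y$, it follows that $\langle F(p)-z,z-y\rangle\ge0$. Thus $\Phi(p)\ge\|F(p)-z\|^2$ near $\bar p$.

Now let $e=(x^\gamma-x,y^\delta-y)$. Let $\chi:\mathbf R\to\mathbf R$ be the piecewise affine interpolant of $\chi(x_i)=x_i^\gamma$, with slope one outside $[x_1,x_m]$. It is a homeomorphism for small $e$. Continue the end pieces of $f_p$ to $\mathbf R$, and define $\tilde f$ by

$$\tilde f(\chi(s))=f_p(x_1)+\int_{x_1}^sf_p'\,\chi' .$$

The function $\tilde f$ has the same slopes as $f_p$ and has knots $\chi(t_j)$. So it is the output of a controller of the same kind, whose parameter we call $\Theta(p,e)$. This map is semialgebraic and Lipschitz in $e$. Exchanging $x$ and $x^\gamma$ gives its inverse, which also moves points by $O(\|e\|)$. This proves (a).

We have $\tilde f(x_1^\gamma)=f_p(x_1)$ and

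$$\tilde f(x_{i+1}^\gamma)-\tilde f(x_i^\gamma)=\frac{x_{i+1}^\gamma-x_i^\gamma}{x_{i+1}-x_i}\big(f_p(x_{i+1})-f_p(x_i)\big).$$

Thus $F(\Theta(p,e);x^\gamma)=A_eF(p)$, where the matrix $A_e$ is affine in $e$ and $A_0=I$. The function

$$\Psi=\big\langle A_e(F(p)-z),\,A_e(F(p)+z)-2y^\delta\big\rangle$$

satisfies (b), (c) and (d). □

The usual variational argument bounds the *square* of the error by differences of penalty values. For almost every prior, these differences bound the error in the knots itself.

**Proposition 3.3 (Stability of the knots).** *For almost every admissible prior and small parameters,*

$$\|t^\delta-\bar t\|\le C\Big(\big(R(\bar p)-R(p^\delta)\big)_++\eta+\frac{\eta^2}\beta\Big).$$

*Proof.* Apply Lemma 3.2 at some admissible prior. Choose an open box $U\subset G$ around it such that $\Omega_0$ is a neighborhood of $\bar p(u)$ for all $u\in U$. By (c), $F(\bar p(u))=z$ on $U$. Countably many such boxes cover the admissible priors, so it suffices to treat one.

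By Proposition 3.1, (a) and (b), a minimizer of (3.1) with prior $u\in U$ has the form $\Theta(p,e)$, where $p$ minimizes

$$J(p;\beta,e,u)=\Psi(p,e)/\beta+R_u(\Theta(p,e))$$

over $\Omega$. Consider any minimizer $p$ of $J$, with any $\beta\in(0,1]$ and any $e$. Let $t$ be the knot vector of $\Theta(p,e)$, and put

$$\sigma=\|F(p)-z\|,\qquad E=\big(V(u)-R_u(\Theta(p,e))\big)_++\|e\|+\|e\|^2/\beta .$$

By (c) and (d), everywhere on $\Omega$,

$$\Psi(\cdot,e)\ge\tfrac12\Phi-C\|e\|^2 . \tag{3.3}$$

Comparison with $\bar p(u)$ gives $J(p;\beta,e,u)\le V(u)+C(\|e\|+\|e\|^2/\beta)$. Together these imply

$$\sigma^2+\Phi(p)+|\Psi(p,e)|\le C\beta E,\qquad|R_u(\Theta(p,e))-V(u)|\le CE . \tag{3.4}$$

Call $u\in U$ bad if for every $s\in(0,1)$ there is such a triple $(\beta,e,p)$ with

$$E<s\,\|t-\bar t(u)\|. \tag{3.5}$$

The bad set is semialgebraic, and we must show that it is null. Otherwise it contains an open box. On this box, choose $\beta,e,p$ satisfying (3.5) as semialgebraic functions of $(u,s)$. Let $W(u,s)$ be the corresponding minimal value of $J$. By (3.4), $|W-V|\le CE$.

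Apply Lemma 2.5 to $W-V$, to $\beta$, and to the components of $e$. We obtain a point $u$ at which, for all small $s$,

$$\|\nabla_u(W-V)\|\le CE,\qquad\|\nabla_u\beta\|\le C\beta,\qquad\|\nabla_ue\|\le C\|e\| .$$

For $u'$ near $u$, minimality gives

$$W(u',s)\le J\big(p(u,s);\beta(u',s),e(u',s),u'\big),$$

with equality at $u'=u$. Take one-sided difference quotients in a unit direction $v$. By (a), (d) and (3.4),

$$\langle\nabla_uW,v\rangle\le2\langle u-t,v\rangle+C\Big(\frac{|\Psi|}\beta+\frac{(\sigma+\|e\|)\|e\|}\beta+\|e\|\Big)\le2\langle u-t,v\rangle+CE .$$

Subtracting (2.4) gives $\langle t-\bar t(u),v\rangle\le CE$ for all unit vectors $v$, with $C$ independent of $s$. This contradicts (3.5) for small $s$. □

**Theorem 3.4 (Rate of Convergence).** *In situation (A) or (B), the following holds for almost every admissible prior. Let $0<\vartheta\le\theta$ and*

$$\Delta=\beta^{\vartheta/(2-\vartheta)}+\eta^2/\beta .$$

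*For small parameters, every minimizer of (3.1) satisfies*

$$\|t^\delta-\bar t\|+\|\bar B(\alpha^\delta-\bar\alpha)\|\le C\Delta,\qquad\|F(p^\delta)-z\|\le C\sqrt{\beta\Delta}, \tag{3.6}$$

$$\|\alpha^\delta-\bar\alpha\|\le C\min\{\sqrt\Delta,\ \Delta^2/\beta\}. \tag{3.7}$$

*In (A), the choice $\beta\asymp\eta^{2-\vartheta}$ therefore gives the rate $O(\eta^\vartheta)$ for the knots. It gives the same rate for the coefficients if $\vartheta=1$ or if $\bar B$ is injective.*

*Proof.* Keep the notation of the preceding proof, with $p^\delta=\Theta(p,e)$. Since $\omega$ is bounded, $\omega(s)\le Cs^\vartheta$ for all $s$. By (a) and (3.4),

$$R(\bar p)-R(p^\delta)\le\omega\big(\sqrt{\Phi(p)}\big)+C\eta\le C(\beta E)^{\vartheta/2}+C\eta .$$

Young's inequality and $\Delta\ge\beta+\eta^2/\beta\ge2\eta$ give $E\le C\Delta$. The bounds for $t^\delta$ and $F(p^\delta)$ now follow from Proposition 3.3, (3.4) and (a). The identity

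$$\bar B(\alpha^\delta-\bar\alpha)=F(p^\delta)-z-(B(t^\delta)-\bar B)\alpha^\delta$$

completes (3.6).

Decompose

$$\alpha^\delta-\bar\alpha=h_0+h_1,\qquad h_0\in\ker\bar B,\quad h_1\perp\ker\bar B. \tag{3.8}$$

Then $\|h_1\|\le C\Delta$. By (3.4) and (3.6),

$$\|\alpha^\delta-\bar\alpha\|^2=\|\alpha^\delta\|^2-\|\bar\alpha\|^2-2\langle\bar\alpha,h_1\rangle\le C\Delta .$$

For the second bound in (3.7), suppose $h_0\ne0$. Put $a=h_0/\|h_0\|$ and

$$\varphi(s)=\|B(t^\delta;x^\gamma)(\alpha^\delta+sa)-y^\delta\|^2 .$$

Optimality gives $\varphi'(0)=-2\beta\langle\alpha^\delta,a\rangle=-2\beta\|h_0\|$. Since $\|B(t^\delta;x^\gamma)a\|\le C\Delta$,

$$\varphi(s)-\varphi(0)\le-2s\beta\|h_0\|+Cs^2\Delta^2 .$$

For a fixed small $s>0$, the point $(\alpha^\delta+sa,t^\delta)$ lies in $\Omega_0$. By (a), (b), (3.3) and (3.4), the left-hand side is then at least $-C\beta\Delta$. Hence $\|h_0\|\le C(\Delta+\Delta^2/\beta)\le C\Delta^2/\beta$. □

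We now relate $\theta$ to (1.1). The following version of the source condition needs no derivative. It is stationarity with respect to the linearized constraint, in the spirit of [11]:

$$\langle\bar p-p^*,h\rangle\ge0\quad\text{whenever}\quad h=\lim\frac{p_\nu-\bar p}{s_\nu},\quad p_\nu\in P,\quad s_\nu\downarrow0,\quad F(p_\nu)-z=o(s_\nu). \tag{3.9}$$

If $F$ is differentiable at $\bar p$, every such $h$ lies in $\ker F'(\bar p)$. So (1.1) implies (3.9), whatever the size of $w$.

**Theorem 3.5 (Linear rate under a source condition).** *For almost every admissible prior, (3.9) implies $\theta=1$. In (A), the choice $\beta\asymp\eta$ then gives*

$$\|p^\delta-\bar p\|=O(\eta).$$

*If $\rho=0$, then conversely $\theta=1$ implies (3.9). If moreover $\bar t\in\operatorname{int}T$ and $F'$ is Lipschitz near $\bar p$, then failure of (1.1) implies $\theta\le1/2$.*

*Proof.* Suppose $\theta<1$. Apply Theorem 3.4 with exact data and $\vartheta=\theta$. Then $\Delta=\beta^{\theta/(2-\theta)}$ and $\beta=o(\Delta)$. Denote a minimizer by $p_\beta=(\alpha_\beta,t_\beta)$.

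For every $s$ we have $R(p_\beta)\le R(\bar p)-\omega(s)+s^2/\beta$. Since $\omega(s)\asymp s^\theta$, taking $s$ to be a small multiple of $\beta^{1/(2-\theta)}$ gives

$$R(p_\beta)\le R(\bar p)-c\Delta .$$

With the decomposition (3.8), put $\tilde p_\beta=(\bar\alpha+h_1,t_\beta)$. Then $\|\tilde p_\beta-\bar p\|\le C\Delta$ and $R(\tilde p_\beta)\le R(p_\beta)$. Because $h_0\to0$,

$$F(\tilde p_\beta)-z=F(p_\beta)-z-(B(t_\beta)-\bar B)h_0=o(\Delta).$$

Any accumulation point $h$ of $(\tilde p_\beta-\bar p)/\Delta$ satisfies $2\langle\bar p-p^*,h\rangle\le-c$, so (3.9) fails. This proves the first claim, and the rate follows from Theorem 3.4.

Let $\rho=0$. If $\theta=1$, the sequences in (3.9) satisfy $R(p_\nu)\ge R(\bar p)-o(s_\nu)$, which gives (3.9).

In the smooth case, failure of (1.1) yields $h\in\ker F'(\bar p)$ with $\langle\bar p-p^*,h\rangle<0$. Along $\bar p+sh$ the residual is $O(s^2)$, while $R$ decreases by at least $cs$. Hence $\theta\le1/2$. □

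### 3.2 Triangular and Trapezoidal Membership Functions

**Theorem 3.6 (Linear rate without a source condition).** *Consider a triangular or trapezoidal controller and any data with $S\neq\emptyset$. For almost every prior with $\bar t\in\operatorname{int}T$ there are constants $C,K$ such that*

$$\|p^\delta-\bar p\|\le C\beta\qquad\text{whenever}\qquad K(\delta+\gamma)\le\beta\le1/K .$$

*In particular, $\beta=K(\delta+\gamma)$ gives the rate $O(\delta+\gamma)$.*

*Proof.* By Theorems 3.4 and 3.5 in situation (B), it suffices to verify (3.9). Use the coordinates $(v,\tau)$ of (3.2). Let $(v_\nu,\tau_\nu)$ be a sequence as in (3.9), with limit direction $(\dot v,\dot\tau)$.

The coefficients of the inactive knots are $O(s_\nu)$, and these knots move by $O(s_\nu)$. Hence $F(v_\nu,\tau_\nu)-F(v_\nu,\bar\tau)=O(s_\nu^2)$. By Lipschitz continuity,

$$F(\bar v+s_\nu\dot v,\bar\tau)-z=o(s_\nu).$$

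By (3.2), this forces $F(\bar v+s\dot v,\bar\tau)=z$ for all small $s\ge0$. Also $F(\bar v,\bar\tau+s\dot\tau)=z$ for small $s$.

Both curves lie in $S$. So the derivatives of $R$ in the directions $(\dot v,0)$ and $(0,\dot\tau)$ are nonnegative. Adding them gives (3.9). □

### 3.3 B-spline Membership Functions

Let $k\ge3$ and $q=k-1$. Besides elementary properties of B-splines [8], we use two known results.

- **Total positivity** [7]. Every minor of a B-spline collocation matrix at increasing points is nonnegative. It is positive if and only if all diagonal entries of the corresponding submatrix are positive.
- **Sign vectors** [2, Chapter 3]. Let two real matrices have the same size and full column rank. If their corresponding maximal minors have equal signs, then the same sign vectors occur in their column spaces.

The main step is an error bound for interpolation with free knots. It does not assume that the samples determine the spline.

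**Proposition 3.7 (Error bound).** *Let $\bar t\in\operatorname{int}T$. Suppose that exactly $r$ of the knots $\bar t_1,\dots,\bar t_\ell$ are sampling points, and that these knots are active. Then, for $p$ near $\bar p$,*

$$\operatorname{dist}\big(p,F^{-1}(z)\big)\le C\|F(p)-z\|^{1/q^r}.$$

*Proof.* Let $\Xi$ consist of the sampling points and of $k$ further auxiliary points in each open knot interval of $\bar t$. In the coordinates $(\pi,c,t)$ of (2.1), take a small box $Q$ around $\bar p$. We require that in $\overline Q$ the coefficients of the knots active at $\bar p$ do not vanish, and that $t_j$ meets no point of $\Xi$ other than $\bar t_j$.

Fix the knots inactive at $\bar p$ at arbitrary positions allowed by $Q$. All constants below are independent of these positions. Divide the resulting slice of $Q$ into *cells* according to the signs of $t_j-\bar t_j$ for the $r$ distinguished knots. On a cell $\mathcal C$, a knot with sign zero is *frozen*. The other active knots are *moving*.

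For $p,\tilde p\in\mathcal C$, let $\mathcal S(p,\tilde p)$ be the following spline space of order $k$. It has the pair of knots $t_j,\tilde t_j$ for each moving $j$, counted as a double knot if they agree, and the simple knot $t_j$ for every other $j$. Let $\kappa_1\le\dots\le\kappa_{M+k}$ be its extended knot sequence and $N_1,\dots,N_M$ its B-splines.

This space contains $f_p-f_{\tilde p}$. Since moving knots are active, the derivative of $p\mapsto f_p$ maps the tangent space of $\mathcal C$ isomorphically onto $\mathcal S(p,p)$.

The matrix $(N_l(\xi))$, $\xi\in\Xi$, has full column rank because of the auxiliary points. Its pattern of zeros is the same for all $p,\tilde p\in\mathcal C$. By total positivity, *the sign of each of its minors is the same for all $p,\tilde p\in\mathcal C$.*

**Step 1: descent.** Let $p\in\mathcal C$ with $w=F(p)-z\ne0$. We claim that

$$\sum_iw_i\,g(x_i)>0\quad\text{for some }g\in\mathcal S(p,p). \tag{3.10}$$

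The closure of $\mathcal C$ contains a parameter representing $f_{\bar p}$. Choose $\tilde p\in\mathcal C$ so close to it that $(f_p-f_{\tilde p})(x_i)$ has the sign of $w_i$ whenever $w_i\ne0$. By the result on sign vectors, some $g\in\mathcal S(p,p)$ has the same signs on $\Xi$ as $f_p-f_{\tilde p}$. This proves (3.10).

**Step 2: a Hölder estimate on a cell.** Choose a maximal set $\Xi_0$ of sampling points whose rows in the collocation matrix are independent. Complete it to a basis of the row space by a set $\Xi_1$ of auxiliary points. One choice works for all $p,\tilde p\in\mathcal C$. List the chosen points as $\xi_1<\dots<\xi_M$, so that $N_l(\xi_l)>0$ for all $l$.

Write $g=f_p-f_{\tilde p}=\sum_la_lN_l$ and $\sigma=\max_l|g(\xi_l)|$. We may assume $\sigma\le1$. We claim that

$$\|p-\tilde p\|\le C\sigma^{1/q^r}. \tag{3.11}$$

The polynomial pieces of $g$ on the two sides of the $j$-th knot or pair differ by $c_j(s-t_j)^q-\tilde c_j(s-\tilde t_j)^q$. These pieces live on intervals whose lengths are bounded below. Comparing the two leading coefficients gives $\|p-\tilde p\|\le C\max|a_l|$. It therefore suffices to estimate the $a_l$.

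As $Q$ shrinks, $\kappa_l\to\bar\kappa_l$, and $N_l\to\bar N_l$ uniformly, because interior multiplicities are at most $2<k$. Call $l$ *critical* if $\bar N_l(\xi_l)=0$. There are two types:

$$\kappa_l<\xi_l=\bar\kappa_l\quad(\textit{left critical}),\qquad\kappa_{l+k}>\xi_l=\bar\kappa_{l+k}\quad(\textit{right critical}).$$

In both cases $\xi_l$ is one of the $r$ distinguished knots of $\bar t$. So at most $r$ indices are critical.

Let $l$ be left critical. Then $\kappa_l$ belongs to a pair lying just to the left of $\xi_l$. It is the first knot of the pair, since otherwise $\xi_{l-1}$ would lie in $(\kappa_{l-1},\xi_l)$, which contains no point of $\Xi$. Thus $l+1\le M$, the index $l+1$ is not left critical, and

$$N_j(\xi_i)=0\qquad\text{for }i<l\le j. \tag{3.12}$$

We call $l$ *settled at level* $\sigma'$ if

$$|a_l|\le C\sigma'+C(\xi_l-\kappa_l)|a_{l+1}|. \tag{3.13}$$

For right critical indices we use the mirror images of these statements and of this definition. Put $\sigma_\nu=\sigma^{1/q^\nu}$. We settle the critical indices one at a time.

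Suppose that $\nu\ge0$ of them are settled at level $\sigma_\nu$. Add $0$ as an unsettled right critical index and $M+1$ as an unsettled left critical index. Among the unsettled critical indices there are neighbors $l_-<l_+$ with $l_-$ right critical and $l_+$ left critical.

Consider the unknowns $a_l$ with $l_-<l<l_+$. For each noncritical $l$ in this range, use the equation $\sum_ja_jN_j(\xi_l)=g(\xi_l)$. By (3.12) and its mirror image, it involves only these unknowns. For each settled $l$, write (3.13) as $a_l+\varepsilon_la_{l\pm1}=O(\sigma_\nu)$, where $\varepsilon_l=O(\operatorname{diam}Q)$. The index $l\pm1$ also lies in the range.

As $Q$ shrinks, the determinant of this square system tends to the principal minor of $(\bar N_j(\xi_i))$ on the noncritical indices of the range. That minor is positive by total positivity. Only finitely many such systems occur, so for small $Q$,

$$|a_l|\le C\sigma_\nu\qquad(l_-<l<l_+). \tag{3.14}$$

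If $(l_-,l_+)=(0,M+1)$, this proves (3.11), since $\nu\le r$.

Otherwise we may assume by symmetry that $l:=l_+\le M$. Then $l_-+k<l$. For $l_-=0$ this holds because $\kappa_l$ is an interior knot. For $l_->0$ it follows from $\bar\kappa_{l_-+k}=\xi_{l_-}<\xi_l=\bar\kappa_l$. Hence (3.14) covers $a_{l-k},\dots,a_{l-1}$, and the polynomial piece of $g$ to the left of $\kappa_l$ has coefficients $O(\sigma_\nu)$.

Put $h=\xi_l-\kappa_l>0$ and

$$\psi_1(s)=\sum_{i=0}^{q-1}(s-\kappa_l)^i(s-\kappa_{l+1})^{q-1-i},\qquad\psi_2(s)=(s-\kappa_{l+1})^q .$$

These polynomials are uniformly linearly independent on $[\kappa_{l+1},\kappa_{l+2}]$. On this interval, the divided difference formula for B-splines gives

$$N_l=\lambda_1\psi_1+\lambda_2\psi_2,\qquad N_{l+1}=\lambda_3\psi_2,\qquad\lambda_1=\frac{\kappa_{l+k}-\kappa_l}{\prod_{i=2}^k(\kappa_{l+i}-\kappa_l)}\ge c,$$

with all $\lambda_i$ bounded. The difference of the two truncated powers belonging to the pair equals $\mu_1\psi_1+\mu_2\psi_2$ there, with $|\mu_1|\le C(\kappa_{l+1}-\kappa_l)\le Ch$. So on this interval

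$$g=a_lN_l+a_{l+1}N_{l+1}+O(\sigma_\nu)=\mu_1\psi_1+\mu_2\psi_2+O(\sigma_\nu).$$

Comparing the coefficients of $\psi_1$ gives

$$|a_l|\le C(h+\sigma_\nu).$$

Next evaluate the first expression at $\xi_l$. Since $|g(\xi_l)|\le\sigma_\nu$, $\psi_1(\xi_l)\ge h^{q-1}$ and $0\le\psi_2(\xi_l)\le h^q$, we get

$$|a_l|\le C\sigma_\nu h^{1-q}+Ch|a_{l+1}| .$$

Use the first bound if $h\le\sigma_\nu^{1/q}$ and the second otherwise. This settles $l$ at level $\sigma_{\nu+1}$. The earlier indices remain settled at that level. After at most $r$ such steps we obtain (3.11). By continuity it also holds on $\overline{\mathcal C}$.

**Step 3: reaching a solution.** Let $p\in\mathcal C$ be close to $\bar p$, and now put $\sigma=\|F(p)-z\|$. Consider the compact set

$$\mathcal K=\{p'\in\overline{\mathcal C}:\ f_{p'}=f_p\text{ on }\Xi_1,\ \|F(p')-z\|\le\sigma\}.$$

By (3.11), it lies within $C\sigma^{1/q^r}$ of $p$, and hence away from $\partial Q$. Let $p'$ minimize $\|F-z\|$ on $\mathcal K$.

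Suppose that $p'\in\mathcal C$ and $F(p')\ne z$. Take $g$ from (3.10) at $p'$. Let $g_1\in\mathcal S(p',p')$ agree with $g$ on $\Xi_0$ and vanish on $\Xi_1$. By maximality of $\Xi_0$, it agrees with $g$ at all sampling points. The values of the spline on $\Xi_0\cup\Xi_1$ are local coordinates on $\mathcal C$. We can therefore move in the direction $-g_1$ while keeping the values on $\Xi_1$ fixed. This decreases the residual, a contradiction.

Thus either $F(p')=z$, or $p'$ lies in a cell with more frozen knots. In the second case we repeat the argument from $p'$, whose residual is at most $\sigma$. After at most $r+1$ rounds we reach $F^{-1}(z)$, having moved by at most $C\sigma^{1/q^r}$. □

The next lemma will control the coefficients when $\bar B$ has a kernel.

**Lemma 3.8.** *Under the assumptions of Proposition 3.7, for $p$ near $\bar p$ and $a\in\ker\bar B$ there is $v\in\ker F'(p)$ with*

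$$\|v-(a,0)\|\le C\|t-\bar t\|\,\|a\| .$$

*Proof.* Take any set of nonzero entries of $\bar B$ lying in distinct rows and columns. Since the $2\times2$ minors are nonnegative, crossing pairs can be exchanged until the entries form the diagonal of a submatrix. By total positivity, the rank of $\bar B$ is therefore the maximal size of such a set.

König's theorem now gives a set $I$ of rows and a set $L$ of columns with

$$\bar B_{il}=0\quad(i\notin I,\ l\in L),\qquad\operatorname{rank}\bar B=|I|+n-|L| .$$

It follows that the block $\bar B_{I,L}$ has full row rank. By counting dimensions, $\ker\bar B$ is the kernel of this block, extended by zeros.

Let $l\in L$ and $i\notin I$. The value $b_l(x_i;t)$ can be nonzero only if $x_i=\bar t_j$ and $t_j$ is an end of the support of $b_l$. In that case it is $O(|t_j-\bar t_j|^q)$. Let $N$ be the B-spline obtained from $b_l$ by doubling the knot $t_j$ and dropping the knot at the opposite end. Then $N(x_i)\ge c|t_j-\bar t_j|^{q-1}$, and $N$ vanishes at all other sampling points with index outside $I$. Since $t_j$ is active, $N$ is the derivative of $f_p$ in a direction of bounded length.

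Subtract at most two such B-splines from $b_l$, with factors $O(\|t-\bar t\|)$, to obtain a function $\tilde b_l$ vanishing at all $x_i$ with $i\notin I$. The matrix $(\tilde b_l(x_i))_{i\in I,\,l\in L}$ equals $\bar B_{I,L}+O(\|t-\bar t\|)$. By full row rank, its kernel contains a vector $\tilde a=a+O(\|t-\bar t\|\|a\|)$.

The function $\sum_l\tilde a_l\tilde b_l$ vanishes at all sampling points. It is the derivative of $f_p$ in a direction $v$ with the required bound. □

**Theorem 3.9 (Rate of Convergence for B-splines).** *Consider a spline controller with B-splines of order $k\ge3$ and regular data, and let $\eta$ be as in (A). For almost every prior with $\bar t\in\operatorname{int}T$,*

$$\theta\ge(k-1)^{-r},$$

*where $r$ is the number of knots $\bar t_j$, $1\le j\le\ell$, that are sampling points. For every $\vartheta\in(0,\theta]$, the choice $\beta\asymp\eta^{2-\vartheta}$ gives*

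$$\|p^\delta-\bar p\|=O(\eta^\vartheta).$$

*In particular, the rate is $O(\eta)$ if $r=0$.*

*Proof.* We first show that, for almost every such prior, no inactive knot is a sampling point. For fixed $i$ and $j$, consider the priors in $G$ with $\bar t\in\operatorname{int}T$, $\bar c_j=0$ and $\bar t_j=x_i$. They form a semialgebraic set. If it is not null, it contains a segment parallel to the $j$-th axis.

Along this segment the penalty changes only by a function of $t_j$, and all the minimizers have $t_j=x_i$. By uniqueness they coincide. Sliding the inactive knot without changing the spline gives a smooth curve in $S$ through this common minimizer. The derivative of the penalty along the curve is a constant plus $2(x_i-t_j^*)$. It cannot vanish on the whole segment, a contradiction.

Hence Proposition 3.7 applies. Let $p_s$ be a minimizer in the definition of $\omega(s)$. Then $p_s\to\bar p$, and $\|F(p_s)-z\|\le Cs$ by (2.3). So $p_s$ lies within $Cs^{1/q^r}$ of a point of $S$, where $R\ge R(\bar p)$. This gives $\omega(s)\le Cs^{1/q^r}$, that is, $\theta\ge q^{-r}$.

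By Theorem 3.4, it remains to prove $\|h_0\|\le C\Delta$ in (3.8). Apply Lemma 3.8 with $p=p^\delta$ and $a=h_0$. The first order condition for (3.1) reads

$$\beta\langle p^\delta-p^*,v\rangle=-\big\langle F(p^\delta;x^\gamma)-y^\delta,\ F'(p^\delta;x^\gamma)v\big\rangle .$$

Since $k\ge3$, the derivative $F'$ is Lipschitz in the sampling points, so $\|F'(p^\delta;x^\gamma)v\|\le C\gamma\|h_0\|$. By (3.6), the residual has norm at most $\rho+C\sqrt{\beta\Delta}$. The definition of $\eta$ gives $\gamma(\rho+\sqrt{\beta\Delta})\le C\beta\Delta$. Consequently

$$\|h_0\|^2=\langle p^\delta-p^*,(h_0,0)\rangle\le|\langle p^\delta-p^*,v\rangle|+C\Delta\|h_0\|\le C\Delta\|h_0\|. \qquad\square$$

## 4 Sharpness of the Rates

### 4.1 Lower bounds for every parameter choice

**Proposition 4.1.** *Let $t^*\in G$, $z\ne0$ and $\gamma=0$. For every small $\delta$ there are data $y^\delta$ with $\|y^\delta-y\|\le\delta$ such that, for all $\beta>0$ and all minimizers of (3.1),*

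$$\|p^\delta-\bar p\|\ge c\,\delta .$$

*If $\rho=0$, the same holds with $\delta^\theta$ in place of $\delta$ on the right.*

*Proof.* If $\hat p$ is a least squares solution for $y^\delta$, comparison in (3.1) gives $R(p^\delta)\le R(\hat p)$ for every $\beta$.

Take $y^\delta=\lambda y$ and $\hat p=(\lambda\bar\alpha,\bar t)$ with $\lambda=1-\delta/\|y\|$. Since $F(P)$ is a cone, $\hat p$ is such a solution, and $R(\hat p)\le R(\bar p)-c\delta$.

If $\rho=0$ and $\theta<1$, let $\hat p$ instead be a minimizer in the definition of $\omega(\delta)$, and put $y^\delta=F(\hat p)$. Then $R(\hat p)\le R(\bar p)-c\delta^\theta$.

Both claims follow because $R$ is Lipschitz on its sublevel sets. □

For $z\neq0$, the linear rates in $\delta$ of Theorems 3.5 and 3.6 are therefore optimal. For nonzero attainable data, Theorem 3.9 with $\vartheta=\theta$ gives the exact order of the worst case error.

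### 4.2 An example attaining the exponent

We show that $\theta=(k-1)^{-r}$ occurs for every $k\ge3$ and $r\ge1$, with $\ell=r$. The mechanism is a chain of $q$-th powers, as in the classical examples for the effective Nullstellensatz (cf. [15]).

**Example 4.2.** Let $\bar t_j=j/(\ell+1)$ and $\epsilon<1/(\ell+1)$. Take the following sampling points:

- $k$ points in $(0,\bar t_1)$;
- the knots $\bar t_1,\dots,\bar t_\ell$;
- the midpoints $\xi_j$ of $(\bar t_j,\bar t_{j+1})$ for $j=1,\dots,\ell$.

Let $y$ be sampled from $f_{\bar p}=\lambda\sum_j(\cdot-\bar t_j)_+^q$, where $\lambda>0$.

*The nearby solutions.* The truncated power basis shows that $\bar B$ is injective. So there is a small $\varrho>0$, independent of $\lambda$, such that every solution with $\|t-\bar t\|\le\varrho$ has $\|\alpha-\bar\alpha\|\le C\lambda\|t-\bar t\|$ and all $c_j>0$.

For such a solution, the first $k$ samples give $\pi=0$, and the sample at $\bar t_1$ gives $t_1\ge\bar t_1$. Suppose that $j<\ell$, that the terms of (2.1) before the $j$-th agree with those of $f_{\bar p}$, and that $t_j\ge\bar t_j$. The sample at $\xi_j$ gives $c_j(\xi_j-t_j)^q=\lambda(\xi_j-\bar t_j)^q$. The ratio $(s-t_j)/(s-\bar t_j)$ is nondecreasing in $s$, so

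$$c_j(\bar t_{j+1}-t_j)^q\ge\lambda(\bar t_{j+1}-\bar t_j)^q,$$

with strict inequality unless $t_j=\bar t_j$. The next term of (2.1) is nonnegative at $\bar t_{j+1}$. The sample there thus forces $t_j=\bar t_j$, $c_j=\lambda$ and $t_{j+1}\ge\bar t_{j+1}$. By induction, $t_j=\bar t_j$ for $j<\ell$, and $t_\ell=\bar t_\ell+s$ with $s\ge0$.

*The priors.* Take any $t^*$ in the open set given by

$$\|t^*-\bar t\|<\varrho/4,\qquad t_\ell^*<\bar t_\ell-\varrho/8 .$$

The solutions just described satisfy $R(p)-R(\bar p)\ge\varrho s/4-C\lambda^2s$. All other solutions have $R\ge9\varrho^2/16$, while $R(\bar p)\le\varrho^2/16+C\lambda^2$. For small $\lambda$, the point $\bar p$ is therefore the unique solution nearest to $p^*$, and $r=\ell$.

*Approximate solutions.* Put $\pi=0$ and $t_\ell=\bar t_\ell-s$ with small $s>0$. Impose the $2\ell-1$ interpolation conditions at $\xi_1,\bar t_2,\xi_2,\dots,\bar t_\ell,\xi_\ell$ on the unknowns $c_1,t_1,\dots,c_{\ell-1},t_{\ell-1},c_\ell$.

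These equations are $C^1$, and their Jacobian at $\bar p$ is block lower triangular. Up to nonzero column factors, its $j$-th diagonal block for $j<\ell$ consists of the values of $(\cdot-\bar t_j)^q$ and $(\cdot-\bar t_j)^{q-1}$ at $\xi_j$ and $\bar t_{j+1}$. The last block is $(\xi_\ell-\bar t_\ell)^q$. All blocks are nonsingular. The implicit function theorem gives a solution $p(s)$ with $t(s)-\bar t=O(s)$ and, by homogeneity, $\alpha(s)-\bar\alpha=O(\lambda s)$.

For $j<\ell$, the first $2j$ equations involve the later parameters only through $c_{j+1}(\bar t_{j+1}-t_{j+1})_+^q$. The inverse function theorem, applied to these equations, gives

$$|t_j(s)-\bar t_j|\le C|t_{j+1}(s)-\bar t_{j+1}|^q .$$

The only sample that may be unmatched is the one at $\bar t_1$. Hence

$$\|F(p(s))-y\|=c_1(\bar t_1-t_1)_+^q\le Cs^{q^\ell}.$$

On the other hand, for small $\lambda$ and $s$,

$$R(p(s))-R(\bar p)\le-\varrho s/4+C\lambda^2s+Cs^2\le-cs .$$

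It follows that $\theta\le q^{-\ell}$. By Theorem 3.9, equality holds for almost every prior in the open set above.

For cubic B-splines with one free knot, this example and Proposition 4.1 show that no parameter choice can guarantee a better rate than $\delta^{1/3}$. So the rate $O(\sqrt\delta)$ of [4] does not survive the removal of the source condition, even for generic priors.

## 5 Extensions and Open Problems

Theorems 3.4 and 3.5 in situation (A) apply to any number of inputs. The explicit bounds on $\theta$ use the structure of univariate splines. We do not know the worst exponent for tensor product controllers with scattered data.

If a separation constraint is binding at $\bar t$ and the data are regular, Theorem 3.4 still gives a Hölder rate, but we have no explicit bound on its exponent. The case $\epsilon=0$ lies outside our assumptions, because coalescing knots destroy the uniform Lipschitz continuity of the membership functions.

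Finally, the constants are not uniform in the data or the prior, and a particular prior such as the uniform grid may be exceptional for particular data. For $k\ge3$ and $\rho>0$, it also remains open when $\sqrt\gamma$ can be replaced by $\gamma$.

## References

[1] A. Binder, H.W. Engl, C.W. Groetsch, A. Neubauer, and O. Scherzer. Weakly closed nonlinear operators and parameter identification in parabolic equations by Tikhonov regularization. *Appl. Anal.*, 55:215–234, 1994.

[2] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G.M. Ziegler. *Oriented Matroids*. Cambridge University Press, second edition, 1999.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[4] M. Burger, J. Haslinger, and U. Bodenhofer. Regularized optimization of fuzzy controllers. Technical Report SCCH-TR-0056, Software Competence Center Hagenberg, 2000.

[5] M. Burger, J. Haslinger, U. Bodenhofer, and H.W. Engl. Regularized data-driven construction of fuzzy controllers. *J. Inverse Ill-Posed Probl.*, 10:319–344, 2002.

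[6] J.V. Burke. An exact penalization viewpoint of constrained optimization. *SIAM J. Control Optim.*, 29:968–998, 1991.

[7] C. de Boor. Total positivity of the spline collocation matrix. *Indiana Univ. Math. J.*, 25:541–551, 1976.

[8] C. de Boor. *A Practical Guide to Splines*. Springer, New York, 1978.

[9] D. Drusvyatskiy, A.D. Ioffe, and A.S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26:513–534, 2016.

[10] H.W. Engl, K. Kunisch, and A. Neubauer. Convergence rates for Tikhonov regularization of nonlinear ill-posed problems. *Inverse Problems*, 5:523–540, 1989.

[11] M. Guignard. Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space. *SIAM J. Control*, 7:232–241, 1969.

[12] B. Hofmann, B. Kaltenbacher, C. Pöschl, and O. Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Problems*, 23:987–1010, 2007.

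[13] A.F. Izmailov and M.V. Solodov. Convergence rate estimates for penalty methods revisited. *Comput. Optim. Appl.*, 85:973–992, 2023.

[14] M.M. Kokurin. Error estimates for the iteratively regularized gradient method for ill-posed optimization problems in a Hilbert space. arXiv:2608.03603, 2026.

[15] J. Kollár. Sharp effective Nullstellensatz. *J. Amer. Math. Soc.*, 1:963–975, 1988.

[16] T.L. Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.*, 42:347–356, 1998.

[17] A. Neubauer. Tikhonov regularisation for non-linear ill-posed problems: optimal convergence rates and finite-dimensional approximation. *Inverse Problems*, 5:541–557, 1989.

[18] M. Pilanci and T. Ergen. Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. In *Proc. 37th International Conference on Machine Learning*, 2020.

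[19] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
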